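# BANDIT PROCESSES WITH RECURSIVE REWARD FUNCTIONS: A CONVERSE TO THE INDEX THEOREM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper is concerned with multi-armed bandit problems in which rewards are accumulated recursively. We determine exactly which recursive criteria, in the class described below, obey the index theorem of Gittins.

A criterion is given by two objects $g$ and $M$. The *aggregator* $g(z,v)$ is the value of a present reward $z$ followed by a future worth $v$. It is continuous and strictly increasing in both variables. A reward is measured by the value of receiving it forever, so that $g(z,z)=z$. The *certainty equivalent* $M$ assigns a value to each finitely supported distribution of values. It is monotone, and it leaves a sure value unchanged. At each stage we play one of several arms, which pays a reward and changes its state while the others stay fixed. An *index* is a quantity computed from each arm alone, such that playing an arm of greatest index is optimal. We shall prove the following.

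**(A)** Deterministic arms have an index if and only if, after a continuous increasing change of scale,
$$g(z,v)=(1-\beta(z))z+\beta(z)v,\qquad 0<\beta(z)<1 .$$

**(B)** Stochastically ordered arms (Definition 3.1), such as Bayesian Bernoulli arms, have an index if and only if, in addition, $M$ is a rank-dependent expectation in the same scale.

**(C)** General arms have an index if and only if, in addition, $M$ is the ordinary expectation in the same scale.

For necessity we use only two-armed problems whose arms become constant after finitely many plays. We assume no differentiability, no Lipschitz condition and no continuity of $M$. When the stated condition fails, there are three arms which strictly beat one another in a cycle, so no choice of index can succeed. We also prove a stronger negative result for risk measures.

**(D)** Suppose that $g$ is ordinary discounting, and that $M$ commutes with the addition of constants but is not the expectation. Then no semialgebraic rule can always select an optimal arm out of four from a fixed finite number of real indices per arm.

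Furukawa and Iwamoto [12] showed that the optimality equation and the stationary policies of discounted dynamic programming depend only on recursiveness, monotonicity and a Lipschitz condition. Their operator allows an aggregator which is non-linear in the continuation value, as in Koopmans [16], although it is affine in each of their six examples. Statement (C) shows what this common form is needed for. The affine criteria are the only ones in our class under which independent projects can be ranked one at a time. Moreover, the use of expected utility is itself a consequence of the index theorem.

The index theorem for discounted, possibly semi-Markov, arms is due to Gittins and Jones; see [14], [15], [21]. Denardo, Park and Rothblum [8] treated exponential utility. The converses known to us concern additive criteria. Berry and Fristedt [2] proved that geometric discounting is necessary among regular discount sequences. Rothkopf and Smith [20] proved that only linear and exponential delay costs admit priority rules. Banks and Sundaram [1] showed that switching costs exclude every index, and we follow them in testing against constant arms.

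For particular non-linear criteria, counterexamples to the natural index were given by Caro and Das Gupta [4] and by Li [17]. Cohen and Treetanthiploet [7] recovered an index theorem by relaxing the notion of optimality. Chen and Urgun [5] derived indices, as shadow prices of stopping problems, from axioms which allow non-linear continuation values. Our question is whether any index is exactly optimal when one recursive criterion evaluates the merged stream of rewards. The class in (C) was obtained from different axioms by Epstein [10], and Bommier, Kochov and Le Grand [3] derived affine aggregators from a monotonicity axiom.

The new results here are the necessity parts of (A)–(C), and (D). Sufficiency rests on the classical index theorem. In (B) it also uses a reduction to one fixed transition law, an idea familiar from monotone stopping problems under ambiguity (Riedel [19]).

Sections 2 and 3 contain the definitions. In Section 4 we turn the existence of an index into a commutation identity. Section 5 proves (A), by constructing from $g$ a group acting on the line and applying a theorem of Solodov. Section 6 proves (B) and (C) and gives examples. Section 7 proves (D).

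## 2. Recursive criteria and notation.

Let $J$ be a non-empty open interval, and put $J_x=J\cap(-\infty,x]$. The following two assumptions are in force throughout.

ASSUMPTION (I). The map $g:J\times J\to J$ is continuous and strictly increasing in each variable, and $g(z,z)=z$.

ASSUMPTION (II). The map $M$ takes finitely supported probabilities on $J$ into $J$, and $M(\delta_x)=x$. For each probability vector $p$, the function
$$M_p(x_1,\dots,x_k)=M\Big(\sum_i p_i\delta_{x_i}\Big)$$
is non-decreasing in each $x_i$.

Write $g_z=g(z,\cdot)$. If $v\ne z$, then $g_zv$ lies strictly between $v$ and $z$. Hence $g_z^nv\to z$. Also $\min x_i\le M_p(x)\le\max x_i$.

A *scale* is a continuous strictly increasing function $U:J\to R$. A property holds *in the scale* $U$ if it holds after $g$ and $M$ are transported to $U(J)$. This transport does not affect which decisions are optimal.

We call $g$ *affine* if
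$$g(z,v)=(1-\beta(z))z+\beta(z)v . \tag{2.1}$$
By Assumption (I), $\beta$ is then continuous and $0<\beta<1$.

We call $M$ *rank-dependent* (Quiggin [18]) if there is a non-decreasing function $\varphi$ on $[0,1]$, with $\varphi(0)=0$ and $\varphi(1)=1$, such that for $x_1\le\dots\le x_k$
$$M_p(x)=\sum_i\pi_ix_i,\qquad \pi_i=\varphi(p_i+\dots+p_k)-\varphi(p_{i+1}+\dots+p_k). \tag{2.2}$$
The expectation is the case $\varphi(q)=q$.

A *word* is a non-empty finite sequence $z_1,\dots,z_n$ of points of $J$, called its *letters*. We use the same symbol for the word and for the map $g_{z_1}g_{z_2}\cdots g_{z_n}$. Juxtaposition denotes composition.

LEMMA 2.1. *Let $x<y$ in $J$. There is a word $t=g_b^n$ with $b>y$ and $tx=y$. There is a word $d=g_a^m$ with $a<x$ and $dy=x$.*

PROOF. Take $b'>y$ and $n$ with $g_{b'}^nx>y$. Since $g_y^nx<y$, continuity gives a suitable $b\in(y,b')$. The second assertion is symmetric. ∎

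We call $t$ a *raising word* and $d$ a *lowering word*. We shall also use the following theorem.

LEMMA 2.2 (Solodov; see Ghys [13], Section 6). *Let $\Gamma$ be a non-abelian group of increasing homeomorphisms of $R$, in which every element other than the identity has at most one fixed point. Then there are a non-constant non-decreasing function $h:R\to R$ and a homomorphism $\rho$ from $\Gamma$ into the group of increasing affine maps, such that $h\gamma=\rho(\gamma)h$ for all $\gamma\in\Gamma$.*

## 3. Bandit problem definitions.

An *arm* consists of a countable set $S$, a current state in $S$, and for each $s\in S$ a finitely supported probability $q(\cdot|s)$ on $J\times S$. When it is played in state $s$, a pair $(z,s')$ is drawn from $q(\cdot|s)$; the arm pays $z$ and moves to $s'$. The rewards of an arm are assumed to lie in a compact subset of $J$. We identify a state with the arm started from that state.

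Let $s=(s_1,\dots,s_n)$ be the states of $n$ arms. Suppose that playing arm $j$ pays $z_i$ and leads to the state vector $s^i$ with probability $p_i$. The *optimality equation* is
$$V(s)=\max_jQ_j(s),\qquad Q_j(s)=M_p\big(g_{z_1}V(s^1),\dots,g_{z_k}V(s^k)\big). \tag{3.1}$$
When $M$ is the expectation, this is the equation of [12], Section 6. Arm $j$ is *optimal* at $s$ if $Q_j(s)=V(s)$.

The *constant arm* $[z]$ pays $z$ and never changes its state. An arm is *terminating* if it has finitely many states and no non-constant state can be re-entered. Its *depth* is the largest possible number of plays before it becomes constant.

For terminating arms $X,Y$ we write $X\succ Y$ if $Q_X>Q_Y$ in the two-armed problem $(X,Y)$. This is meaningful by the next lemma.

LEMMA 3.1. *For terminating arms, (3.1) has exactly one solution. The value $V(s)$ is the greatest among the numbers $Q_j(s)$ of the non-constant arms and the rewards of the constant arms. In the problem $(X,[\lambda])$, we have $X\succ[\lambda]$ if and only if $V>\lambda$, and $[\lambda]\succ X$ if and only if $Q_X<\lambda$.*

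PROOF. We have $V\ge g_zV$ if and only if $V\ge z$, and equality holds in one exactly when it holds in the other. The assertions follow by induction on the total depth. ∎

DEFINITION 3.1. An arm is *deterministic* if each $q(\cdot|s)$ is a point mass. It is *ordered* if $S$ has a partial order with the following properties, where $J\times S$ carries the product order.

(i) The support of each $q(\cdot|s)$ is a chain.

(ii) If $s\le\bar s$, then $q(\cdot|s)$ and $q(\cdot|\bar s)$ can be coupled so that the first outcome is always $\le$ the second.

Deterministic arms are ordered, with equality as the order. A Bayesian Bernoulli arm with any prior on $(0,1)$ is ordered too. Its state is the pair $(m,n)$ of numbers of successes and failures, and we put $(m,n)\le(m',n')$ when $m\le m'$ and $n\ge n'$.

DEFINITION 3.2. A class of terminating arms *has an index* if there is a map $\nu$ from it into a linearly ordered set, such that $X$ is optimal in $(X,Y)$ whenever $\nu(X)\ge\nu(Y)$. A *cycle* is a triple of arms with
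$$X\succ[\lambda]\succ Y\succ X .$$

If $\nu$ is an index, then $X\succ Y$ implies $\nu(X)>\nu(Y)$. So a class with an index contains no cycle.

We state the classical theorem in the form we need.

LEMMA 3.2 (Gittins [14], [15]; see also [21]). *Let $g$ be affine and let $M$ be the expectation. For any finite number of arms, (3.1) has a unique solution with values in a compact subset of $J$. Every arm with the greatest value of*
$$\nu(s)=\sup_{\tau\ge1}\frac{E_s\sum_{t=1}^{\tau}(B_{t-1}-B_t)z_t}{E_s(1-B_\tau)},\qquad B_t=\prod_{l=1}^t\beta(z_l), \tag{3.2}$$
*is optimal. Here $z_1,z_2,\dots$ are the successive rewards of the arm, and $\tau$ ranges over its stopping times.*

This is the index theorem for semi-Markov arms with discount rate one, in which a play lasts for the time $-\log\beta(z)$ and pays at the rate $z$.

## 4. Interchange of blocks.

A *fork* is an expression
$$F(v_1,\dots,v_k)=u\,M_p(t_1v_1,\dots,t_kv_k),$$
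where $u,t_1,\dots,t_k$ are words and all $p_i>0$. For $v\in J^k$, let $F[v]$ be the following terminating arm. It first pays the letters of $u$ in order. Then, with probability $p_i$, it pays the letters of $t_i$ and becomes $[v_i]$.

We also allow $F$ to be a single word. In that case $k=1$, and $F[v]$ pays the letters of $F$ and becomes $[v]$.

A state of $F[v]$ is *inner* if it is neither initial nor constant. For a non-constant state $X'$, let $F'$ be the part of the expression $F$ which remains to be paid. Backward induction gives, for every terminating arm $Y$,
$$V(X',Y)\ge F'\big(V([v_1],Y),\dots,V([v_k],Y)\big). \tag{4.1}$$
Equality holds if $X'$ and all inner states following it are optimal against $Y$.

DEFINITION 4.1. A word or fork $F$ is a *block at* $\lambda$ if $F(\lambda,\dots,\lambda)=\lambda$, and $F'(\lambda,\dots,\lambda)>\lambda$ for every inner state.

The one-letter word $g_x$ is a block at $x$. If all letters of a word $w$ exceed $x$, and $d$ is a lowering word from $wx$ to $x$, then $dw$ is a block at $x$.

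LEMMA 4.1. *Let $\mathscr C$ be the class of deterministic, of ordered, or of all terminating arms, and suppose that $\mathscr C$ contains no cycle. Let $F$ and a word $w$ be blocks at $\lambda$. If $v_1,\dots,v_k<\lambda$ and $F[v]\in\mathscr C$, then*
$$F(wv_1,\dots,wv_k)=wF(v_1,\dots,v_k). \tag{4.2}$$
*In particular, any two words which are blocks at $\lambda$ commute on $J_\lambda$.*

PROOF. Put $v_0=\min_i v_i$. Obtain $F^\pm$ and $w^\pm$ by changing the first letters of $F$ and $w$ by $\pm\varepsilon$. Let $X^\pm=F^\pm[v]$ and $Y^\pm=w^\pm[v_0]$. These arms belong to $\mathscr C$. (In the ordered case the initial state is never entered, so it can be made incomparable with the other states.)

Call $X^+$, $Y^+$ and all inner states *high*. By (4.1) and Lemma 3.1, every high arm $H$ satisfies $H\succ[\lambda]$. Hence (4.1) is an equality for inner states against $[\lambda]$. The value of playing $X^-$ against $[\lambda]$ is therefore $F^-(\lambda,\dots,\lambda)<\lambda$. So $[\lambda]\succ X^-$, and likewise $[\lambda]\succ Y^-$. Also $[\lambda]\succ[v_i]$ for $0\le i\le k$. Call these last arms *low*. Since there is no cycle, a high arm is optimal against a low arm.

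It follows that $F^+(v)=V(X^+,[v_0])\ge v_0$. Letting $\varepsilon\to0$ gives $F(v)\ge v_0$. Consequently
$$V(X^-,[v_0])=\max\{v_0,F^-(v)\}\le F(v).$$
In the same way,
$$V([v_i],Y^+)=w^+v_i\ge wv_i,\qquad V([v_i],Y^-)\le wv_i .$$

Write $wv=(wv_1,\dots,wv_k)$. In each of the problems $(X^+,Y^-)$ and $(X^-,Y^+)$, we use (4.1) as an inequality for the low arm and as an equality for the high arm. This gives
$$w^-F^+(v)\le V(X^+,Y^-)\le F^+(wv),$$
$$F^-(wv)\le V(X^-,Y^+)\le w^+F(v).$$
In the outer terms, $\varepsilon$ does not occur inside $M$. Letting $\varepsilon\to0$ proves (4.2). ∎

## 5. Deterministic arms and the form of the aggregator.

In Lemmas 5.1–5.3 we suppose that the deterministic terminating arms contain no cycle.

LEMMA 5.1. *Let $a<e$ in $J$. There is an open interval $I\ni e$ with the following property. If two words, all of whose letters exceed $a$, agree at points $y_1<y_2$ of $I$, then they agree on $I\cap J_{y_2}$.*

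PROOF. Let $t$ be a raising word from some point below $a$ to $e$, and put $I=t(J\cap(-\infty,a))$. Let $u,u'$ be the two words. All letters of $w=ut$ and $w'=u't$ exceed $a$. Put
$$E=\{v\in J: v<a,\ wv=w'v\}.$$
This set is relatively closed and contains the points $x_i=t^{-1}y_i$.

Let $x\in E$, and let $d$ be a lowering word from $wx=w'x$ to $x$. Then $dw$ and $dw'$ are blocks at $x$, so both commute with $g_x$ on $J_x$. Since words are injective,
$$v\in E\iff g_xv\in E\qquad(v\le x). \tag{5.1}$$

If $E$ had a gap $(v,x)$ with both endpoints in $E$, then $g_xv$ would be a point of $E$ in the gap. So $E\supset[x_1,x_2]$. Every $v\le x_2$ is carried into this interval by a power of $g_{x_2}$. Hence (5.1) gives $E\supset J_{x_2}$. ∎

LEMMA 5.2. *Two words which agree on a non-degenerate interval agree on $J$.*

PROOF. Consider a maximal non-degenerate interval on which $u$ and $u'$ agree. By Lemma 5.1 it has no left endpoint in $J$. Suppose that it equals $J_e$ for some $e\in J$.

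Composing both words on the left with a suitable word, we may assume $ue=u'e=e$. Choose $a$ below $e$ and below all their letters. Take $I$ from Lemma 5.1, and put $I_+=I\cap(e,\infty)$. By that lemma and maximality, $u$ and $u'$ agree nowhere in $I_+$. We may assume $u<u'$ on $I_+$. For $z$ near $e$, consider the words
$$A_z=u\,g_z\,u'u',\qquad B_z=u'g_z\,u\,u,\qquad C_z=u\,g_z\,u'u .$$

First let $z>e$. Fix $y_0<e$ in $I$. If $z$ is close to $e$, then $g_zuuy_0<e$, so $A_z=B_z$ on $J_{y_0}$. Also $g_ze\in I_+$, so $A_ze<B_ze$. By Lemma 5.1 the two words cannot agree in $I_+$. Hence $A_z<B_z$ there, and in the limit
$$A_e\le B_e\quad\text{on } I_+ .$$

Next let $z<e$. Then $B_z=C_z$ on $J_e$. For $y>e$ sufficiently close to $e$ we have $g_zuuy<g_zu'uy<e$, so $B_zy<C_zy$. By Lemma 5.1 again, $B_z<C_z$ on $I_+$, and in the limit
$$B_e\le C_e\quad\text{on } I_+ .$$

Thus $A_e\le C_e$ on $I_+$. Cancelling the strictly increasing map $ug_eu'$ gives $u'\le u$ on $I_+$, a contradiction. ∎

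Let $\Sigma$ be the semigroup of maps $J\to J$ defined by words.

LEMMA 5.3. *There are an ordered set $L$, isomorphic to $R$ and containing $J$ as an interval, and a transitive group $\Gamma$ of increasing bijections of $L$, with the following properties. Each member of $\Sigma$ extends to a member of $\Gamma$. Each member of $\Gamma$ other than the identity has at most one fixed point.*

PROOF. *The group.* The semigroup $\Sigma$ is left cancellative by injectivity, and right cancellative by Lemma 5.2. Given words $u,u'$, take $x$ below all their letters, and lowering words $d,d'$ such that $du$ and $d'u'$ are blocks at $x$. By Lemmas 4.1 and 5.2 these commute on $J$, that is,
$$(d'u'd)\,u=(dud')\,u' .$$
So any two elements of $\Sigma$ have a common left multiple. By Ore's theorem ([6], §1.10), a cancellative semigroup with this property embeds in a group $\Gamma$ whose elements all have the form $u^{-1}u'$ with $u,u'\in\Sigma$. For finitely many $\gamma_i\in\Gamma$ there is then an $\eta\in\Sigma$ with all $\eta\gamma_i\in\Sigma$.

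*The ordered set.* On $\Gamma\times J$, put $(\gamma,v)\le(\gamma',v')$ if $(\eta\gamma)v\le(\eta\gamma')v'$, where $\eta,\eta\gamma,\eta\gamma'\in\Sigma$. The choice of $\eta$ is immaterial, since two choices have a common left multiple and words are strictly increasing. This defines a total preorder, which is preserved by left multiplication in the first coordinate. Let $L$ be its ordered quotient, and identify $v\in J$ with $(1,v)$.

The group $\Gamma$ acts on $L$ by increasing bijections, extending the action of $\Sigma$ on $J$. Every finite subset of $L$ is carried into $J$ by some $\eta\in\Sigma$. Together with Lemma 2.1, this shows that the action is transitive.

Suppose that $l\in L$ lies between two points of $J$, and take $\eta\in\Sigma$ with $\eta l\in J$. Then $\eta l$ lies in the interval $\eta(J)$, so $l\in J$. Thus $J$ is an interval of $L$. It follows that each closed bounded interval of $L$ is isomorphic to a compact real interval.

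*Fixed points.* We first show that a word $u$ with $uy=y$ commutes with $g_y$. Take $x$ below $y$ and below the letters of $u$. Let $t$ raise $x$ to $y$, and let $d$ lower $y$ to $x$. The words $dt$, $dut$ and $dg_yt$ are blocks at $x$, so they commute in $\Sigma$. Hence
$$t^{-1}ut=(dt)^{-1}(dut)\quad\text{and}\quad t^{-1}g_yt=(dt)^{-1}(dg_yt)$$
commute in $\Gamma$, as required.

Now suppose that $\gamma$ fixes two points. After conjugation we may assume that they are $y_1<y_2$ in $J$. Write $\gamma=u^{-1}u'$, so that $u$ and $u'$ agree at both points. Multiplying $u$ and $u'$ on the left by a word, we may assume that they fix $y_2$. They then commute with $g_{y_2}$, and so agree at all the points $g_{y_2}^ny_1$. These points tend to $y_2$. Lemmas 5.1 and 5.2 give $u=u'$, that is, $\gamma=1$. In particular the action is faithful.

Finally take $v<y<v'$ in $J$. The monotone sequences $g_y^{-n}v$ and $g_y^{-n}v'$ are unbounded in $L$, because a limit would be a second fixed point of $g_y$. So $L$ is the union of a sequence of compact real intervals, each in the interior of the next. Hence $L$ is isomorphic to $R$. ∎

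THEOREM 5.1. *Under Assumptions* (I) *and* (II), *the following are equivalent.*

(a) *The deterministic terminating arms have an index.*

(b) *They contain no cycle.*

(c) *The aggregator $g$ is affine in some scale.*

*If* (c) *holds, the index (3.2), computed in that scale, selects an optimal arm among any finite number of deterministic arms.*

PROOF. We have seen that (a) implies (b). Since $M$ plays no part for deterministic arms, Lemma 3.2 shows that (c) implies the last assertion, and hence (a).

Assume (b). The group $\Gamma$ of Lemma 5.3 is not abelian, since it is transitive and $g_y$ has exactly one fixed point. Take $h$ and $\rho$ from Lemma 2.2.

The continuity points of $h$ form a non-empty invariant set, so $h$ is continuous. The points near which $h$ is constant also form an invariant set. If this set were non-empty, it would be all of $L$ and $h$ would be constant. So $U=h|J$ is a scale.

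In this scale each $g_z$ is an affine map which fixes $U(z)$. This is (2.1). ∎

## 6. Random arms and the form of the certainty equivalent.

LEMMA 6.1. *Let $g$ be affine, and let $p_1,\dots,p_k>0$.*

(a) *If the ordered terminating arms contain no cycle, then $M_p$ is affine on $\{y\in J^k:y_1<\dots<y_k\}$.*

(b) *If the terminating arms contain no cycle, then $M_p$ is affine on $J^k$.*

PROOF. Both sets are open and connected. So it suffices to show that $M_p$ is affine near a given point $y^0$ of the set. Fix $\lambda<\min y_i^0$ in $J$, and put $\theta=\beta(\lambda)$.

The function $b\mapsto g_b^n\lambda$ is continuous and strictly increasing, and it equals $\lambda$ at $b=\lambda$. For large $n$ its range over $b>\lambda$ is an open interval $H$ containing all the $y_i^0$. Fix such an $n$, let $b(x)$ be the inverse function on $H$, and put $t_x=g_{b(x)}^n$. Then
$$t_xv=x-\sigma(x)(\lambda-v),\qquad \sigma(x)=\beta(b(x))^n ,$$
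and $\sigma$ is positive and continuous.

For $y\in H^k$, let $d$ be a lowering word from $M_p(y)$ to $\lambda$. The fork
$$F(v)=d\,M_p(t_{y_1}v_1,\dots,t_{y_k}v_k)$$
is a block at $\lambda$. For a small positive vector $\delta$, put $v_i=\lambda-\delta_i/\sigma(y_i)$. Then
$$t_{y_i}v_i=y_i-\delta_i,\qquad t_{y_i}g_\lambda v_i=y_i-\theta\delta_i .$$
Since $d$ is affine, the identity (4.2) with $w=g_\lambda$ becomes
$$M_p(y-\theta\delta)=(1-\theta)M_p(y)+\theta M_p(y-\delta). \tag{6.1}$$

We check that Lemma 4.1 applies for enough $y$ and $\delta$. Choose a positive vector $\delta^0$ such that $\delta_i^0/\sigma(y_i^0)$ is strictly decreasing in $i$. There are a ball $B\subset H^k$ about $y^0$ and an open cone $C\ni\delta^0$ of positive vectors such that, whenever $y,y-\delta\in B$ and $\delta\in C$, the $v_i$ lie in $J$ and satisfy $v_1<\dots<v_k<\lambda$.

In case (a) we take $B$ so small that $y_1<\dots<y_k$ on $B$. The branches of $F[v]$ then have equal lengths, and at each position their rewards increase with $i$. Ordering the states at each position by $i$ makes $F[v]$ an ordered arm. So in both cases (6.1) holds for all these $y$ and $\delta$.

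Consider a segment in $B$ whose direction is in $C$. Repeated use of (6.1) shows that $M_p$ agrees, on a dense subset of the segment, with the affine interpolation of its end values. Since $M_p$ is monotone on the segment, it is affine there.

Choose a basis of $R^k$ in $C$. In the corresponding coordinates, $M_p$ is affine in each variable separately on a box about $y^0$. It is therefore a polynomial on that box. At every point of the box, the quadratic form of its second derivatives vanishes on the open cone $C$, and hence vanishes identically. ∎

THEOREM 6.1. *Under Assumptions* (I) *and* (II), *the following are equivalent.*

(a) *The ordered terminating arms have an index.*

(b) *They contain no cycle.*

(c) *In some scale, $g$ is affine and $M$ is rank-dependent.*

*In this case $M$ is rank-dependent in every scale in which $g$ is affine. Moreover, among any finite number of ordered arms, an optimal arm is selected by the index (3.2), computed after the probabilities $p_i$ along each chain of outcomes are replaced by the weights $\pi_i$ of (2.2).*

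PROOF. Assume (b). By Theorem 5.1 there is a scale in which $g$ is affine. We work in any such scale.

The affine formula of Lemma 6.1 (a) extends to $y_1\le\dots\le y_k$ by monotonicity, since such a vector lies between strictly ordered vectors arbitrarily close to it. By Assumption (II) the formula has the form $\sum\pi_iy_i$, with $\pi_i\ge0$ and $\sum\pi_i=1$. The case $k=2$ defines a function $\varphi$ by
$$M\big((1-q)\delta_x+q\delta_y\big)=x+\varphi(q)(y-x)\qquad(x<y).$$
Taking $y_1=\dots=y_{j-1}<y_j=\dots=y_k$, we obtain
$$\pi_j+\dots+\pi_k=\varphi(p_j+\dots+p_k).$$
This is (2.2), and $\varphi$ is non-decreasing because the $\pi_i$ are non-negative. So (c) holds.

Now assume (c), and consider finitely many ordered arms. Let $I\subset J$ be any compact interval containing their rewards. On functions with values in $I$, the right side of (3.1) is a contraction in the supremum norm, with coefficient $\max_I\beta$. By Definition 3.1 (ii) and Assumptions (I), (II), it preserves the functions which are non-decreasing in the product order of the states. So its fixed point $V$ is non-decreasing.

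List the outcomes of a play in increasing order, as Definition 3.1 (i) allows. Then $g_{z_i}V(s^i)$ is non-decreasing in $i$, whatever the states of the other arms. Hence
$$Q_j(s)=\sum_i\pi_i\,g_{z_i}V(s^i).$$
Thus $V$ and the $Q_j$ are those of the problem in which $M$ is the expectation and the transition probabilities are the $\pi_i$. Lemma 3.2 gives the last assertion, and hence (a). Finally, (a) implies (b) as before. ∎

THEOREM 6.2. *Under Assumptions* (I) *and* (II), *the following are equivalent.*

(a) *The terminating arms have an index.*

(b) *They contain no cycle.*

(c) *In some scale, $g$ is affine and $M$ is the expectation.*

*In this case $M$ is the expectation in every scale in which $g$ is affine, and the index (3.2) selects an optimal arm among any finite number of arms.*

PROOF. Assume (b), and work in any scale in which $g$ is affine. By Theorem 6.1 and Lemma 6.1 (b), the formula $M_p(y)=\sum\pi_iy_i$ holds on all of $J^k$.

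Apply it to a vector which takes one value on a set $A$ of coordinates and a smaller value elsewhere. We get
$$\sum_{i\in A}\pi_i=\varphi\Big(\sum_{i\in A}p_i\Big).$$
So $\varphi(q+q')=\varphi(q)+\varphi(q')$ whenever $q+q'\le1$. Since $\varphi$ is non-decreasing and $\varphi(1)=1$, it follows that $\varphi(q)=q$. This proves (c).

The remaining implications follow from Lemma 3.2 and Definition 3.2. ∎

REMARK 1. The proof of Lemma 4.1 compares only pairs of arms of which at least one is deterministic. Hence, if (c) fails, there is a cycle whose three arms contain at most one random transition altogether.

REMARK 2. In the theory of recursive utility, the reward usually depends only on the present state, and one takes $Q_j=g_zM_p(V(s^1),\dots,V(s^k))$. Theorems 5.1, 6.1 and 6.2 hold for this convention as well. In a fork we attach the random transition to the last letter of $u$ rather than to the first letters of the $t_i$. The expression $F$ and the proofs of necessity are unchanged. Under (c) of Theorem 6.1 or 6.2, $g_z$ commutes with $M$, so the two conventions agree.

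EXAMPLE 1. (Expected recursive rewards) Let $M$ be the expectation, as in [12]. A scale in which $M$ is again the expectation satisfies Jensen's equation, so it is affine. Thus general arms have an index exactly when $g$ itself has the form (2.1). One instance is the aggregator $r+rv$, $0<r<1$, of Example 4 in [12], with $J=(0,\infty)$ and $z=r/(1-r)$.

EXAMPLE 2. (Epstein–Zin and entropic criteria) On $J=(0,\infty)$ let, as in [11],
$$g(z,v)=\big((1-\beta)z^\rho+\beta v^\rho\big)^{1/\rho},\qquad M_p(x)=\Big(\sum p_ix_i^\alpha\Big)^{1/\alpha},$$
where $\alpha\rho\ne0$. The aggregator is affine in the scale $v^\rho/\rho$. In that scale $M$ is rank-dependent only if $\alpha=\rho$. So for $\alpha\ne\rho$ there is no index, even for ordered arms. The same conclusion holds for ordinary discounting with $M_p(x)=\alpha^{-1}\log\sum p_ie^{\alpha x_i}$, $\alpha\ne0$.

EXAMPLE 3. (Iterated conditional value-at-risk) Let $g(z,v)=(1-\beta)z+\beta v$ on $R$. Let $M$ be the mean of the worst fraction $\alpha$ of the outcomes, where $0<\alpha<1$. This is (2.2) with $\varphi(q)=\max\{0,(q-1+\alpha)/\alpha\}$. So Bayesian Bernoulli arms have an exactly optimal index, while general arms have none.

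For $\alpha=\beta=\frac12$ a cycle is easy to exhibit. Let $X$ pay $14$ and become $[0]$. Let $Y$, with equal probabilities, either pay $18$ and become $[0]$, or pay $12$ and become $[12]$. Against $[13]$ we have $Q_X=13.5$ and $Q_Y=12.5$. In $(X,Y)$ we have $Q_X=11.5$ and $Q_Y=12.5$. Hence $X\succ[13]\succ Y\succ X$.

## 7. Vector-valued indices.

A cycle excludes a linear ranking of arms, but it leaves open a rule based on several numbers per arm. In this section we exclude semialgebraic rules of that kind under a further assumption.

ASSUMPTION (III). $J=R$, $g(z,v)=(1-\beta)z+\beta v$ with a constant $\beta$, and $M_p(x_1+c,\dots,x_k+c)=M_p(x)+c$ for all $c$.

THEOREM 7.1. *Let Assumptions* (I)–(III) *hold, and suppose that $M$ is not the expectation.*

(a) *There are terminating arms $X,Y$ with the following property. For every $N$ there are deterministic terminating arms $C_1,\dots,C_N$ and $Z_A$, $A\subset\{1,\dots,N\}$, such that the only optimal arm in $(X,Y,Z_A,C_j)$ is $X$ if $j\in A$, and is $Y$ if $j\notin A$.*

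(b) *There is no finite $d$ for which a map $\nu$ from terminating arms into $R^d$, followed by a semialgebraic map $R^{4d}\to\{1,2,3,4\}$, selects an optimal arm in every four-armed problem.*

PROOF. Let $s$ be one terminating arm or a pair of them, and add the arm $[y]$. By induction on depth, $V(s,[y])$ is $1$-Lipschitz in $y$, and the numbers $Q_j$ of the arms in $s$ are $\beta$-Lipschitz. So the maximum of these $Q_j$ equals $y$ at exactly one point $y=\lambda(s)$. For $y<\lambda(s)$ we have $V(s,[y])>y$, and $[y]$ is not optimal. For $y>\lambda(s)$ only $[y]$ is optimal. Note that $\lambda([y])=y$.

*Step 1. A choice between two arms which depends on a third.* Call $(X,Y)$ *bad* if, for some $y$, one of $X,Y,[y]$ has strictly the greatest $\lambda$ but is not optimal in $(X,Y,[y])$. By Theorem 6.2 there is a cycle. It gives a bad pair, on taking $y$ below all rewards.

Choose a bad pair of least total depth, with $\lambda(X)\ge\lambda(Y)$. Neither arm is constant, because two constant arms can be replaced by the better one.

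Let $y>\lambda(X)$ differ from the values of $\lambda$ at all states of $X$ and $Y$. If $Y'$ is a later state of $Y$, then $(X,Y')$ is not bad. So whichever of $Y'$ and $[y]$ has the greater $\lambda$ is optimal both in $(X,Y',[y])$ and in $(Y',[y])$. Backward induction gives
$$V(X,Y',[y])=V(Y',[y]).$$
Similarly $V(X',Y,[y])=V(X',[y])$ for later states $X'$ of $X$. By continuity these equalities hold for all $y\ge\lambda(X)$. For such $y$, the numbers $Q_X$ and $Q_Y$ in $(X,Y,[y])$ are therefore the same as against $[y]$ alone.

In particular $[y]$ is optimal for $y>\lambda(X)$. So badness means that $\lambda(X)>\lambda(Y)$, and that $X$ is not optimal for some $y_0<\lambda(X)$.

Let $D(y)=Q_X-Q_Y$ in $(X,Y,[y])$. Adding an arm does not lower the value, so $[y_0]$ is not optimal either, and $D(y_0)<0$. On the other hand $D(\lambda(X))>0$. Hence $D(y_1)>0$ for some $y_1\in(y_0,\lambda(X))$.

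*Step 2. Removal of ties.* Add a small $\varepsilon>0$ to the rewards paid at the current state of $X$. For every state of $Y$, this raises $Q_X$ by $(1-\beta)\varepsilon$. By induction on the depth of $Y$, it raises $V$ by at most $(1-\beta)\varepsilon$, and $Q_Y$ by at most $\beta(1-\beta)\varepsilon$. Thus $D(y)$ is strictly increasing in $\varepsilon$, and the zero sets of $D$ for different $\varepsilon$ are disjoint.

Only countably many of these sets can contain an interval or one of the finitely many numbers $\lambda(X',Y')$, where $X'$ is a later state of $X$ and $Y'$ is any state of $Y$. These numbers do not depend on $\varepsilon$. Fix any other $\varepsilon$, small enough that still $D(y_0)<0<D(y_1)$, and call the new arm $X$. We have $\lambda(X,Y')\ge\lambda(X)>y_1$ for all $Y'$.

The closures of $\{D>0\}$ and $\{D<0\}$ cover $[y_0,y_1]$, so they have a common point $y^*$ in this interval. Since $D(y^*)=0$, we have $y^*\ne\lambda(s)$ for every reachable state $s$ of $(X,Y)$.

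*Step 3. Replacement of the third arm.* By continuity there is an interval $I=[y^*-\eta,y^*+\eta]$ which contains none of these $\lambda(s)$ and satisfies
$$g_cV(s,[y'])<V(s,[y])\qquad\text{for } c,y,y'\in I,\ \text{whenever }\lambda(s)>y^*. \tag{7.1}$$
Let $Z,C$ be deterministic terminating arms with rewards in $I$. Let $r$ denote their joint state, so that $V(r)\in I$. We claim that
$$V(s,r)=V(s,[V(r)]). \tag{7.2}$$

By Lemma 3.1 it suffices to check that the right side solves (3.1). The numbers $Q_X,Q_Y$ computed from it are those of $(s,[V(r)])$. If $\lambda(s)<y^*$, they are less than $V(r)$, and the right side equals $V(r)$ for every $r$; so the equation holds. If $\lambda(s)>y^*$, their maximum equals the right side, and the other two arms give less by (7.1). This proves (7.2).

The initial state belongs to the second case. So in $(X,Y,Z,C)$ only $X$ is optimal if $D(V(Z,C))>0$, and only $Y$ is optimal if $D(V(Z,C))<0$.

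*Step 4. Construction of the arms.* Choose numbers
$$y^*>c_1>x_1>c_2>\dots>c_N>x_N>c_{N+1}>y^*-(1-\beta)\eta .$$
Let $Z$ pay $c_1,\dots,c_N$ and become $[c_{N+1}]$. Let $C_j$ pay a reward $e_j>y^*$ and become $[x_j]$. It is optimal to collect these rewards in decreasing order, so
$$V(Z,C_j)=g_{e_j}g_{c_1}\cdots g_{c_j}x_j .$$
We can choose $e_j\in(y^*,y^*+\eta)$ so that this equals $y^*$.

Now keep the $C_j$ fixed and vary $(c_1,\dots,c_N)$ slightly. The vector $(V(Z,C_j))_{j\le N}$ is an affine function of these variables, and its matrix is triangular with positive diagonal. It therefore fills a neighbourhood of $(y^*,\dots,y^*)$. By the choice of $y^*$, we can make $D(V(Z,C_j))$ positive for $j\in A$ and negative for $j\notin A$. This proves (a).

For (b), suppose that $\nu$ and a semialgebraic rule $f$ exist. The sets
$$\{b\in R^d: f(\nu(X),\nu(Y),a,b)=1\},\qquad a\in R^d,$$
form a semialgebraic family. By (a) they cut out all $2^N$ subsets of the $N$ points $\nu(C_1),\dots,\nu(C_N)$, for every $N$. This is impossible, because a semialgebraic family has finite Vapnik–Chervonenkis dimension ([9], Chapter 5). ∎
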